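# Towards a quantitative theory of group equivariant non-expansive operators: the metric entropy of the space of GENEOs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergomi, Frosini, Giorgi and Quercioli proved that the group equivariant non-expansive operators (GENEOs) between compact convex function spaces form a compact convex space. Finitely many GENEOs therefore approximate all the others within any error $\varepsilon$. We estimate their number $N(\varepsilon)$ from both sides. Under the same hypotheses, either there is only one GENEO, or $\log N(\varepsilon)$ is governed by the packing numbers of the natural pseudo-distance. For targets such as digital images and Lipschitz or Hölder signals, we characterise compactness. We then identify $\log N(\varepsilon)$ with the packing number of an orbit space at the scale $(2+o(1))\varepsilon$, up to a logarithmic factor that cannot be improved. Finally, for Lipschitz signals on a circle of unit length, $\log_2\log_2N(\varepsilon)\sim1/\varepsilon$ both with and without rotation equivariance, whereas rotation invariance gives $\log_2\log_2N(\varepsilon)\le(1-c)/\varepsilon$ with $c>0$. Thus a one-dimensional group can shorten the description of an operator by a factor exponential in $1/\varepsilon$.

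## 1. Introduction

Symmetry and stability are commonly imposed on a learning system to reduce the family of models it must explore. GENEOs express both constraints. The main theorem of Bergomi, Frosini, Giorgi and Quercioli [1], which extends a result of [2], states that the space $\mathcal F$ of GENEOs between two compact convex function spaces $\Phi$ and $\Psi$ is compact and convex. This guarantees a finite $\varepsilon$-approximating set, but says nothing about its least size $N(\mathcal F,\varepsilon)$, or about how much the group reduces that size.

Later work proved compactness for an $L^2$ distance [3], constructed compactifications [4], and described the polytope of linear GENEOs on finite sets [5]. The recent account [6, Section 5.4] presents the theorem in its qualitative form. We know of no earlier two-sided estimate of $N(\mathcal F,\varepsilon)$.

Our first contribution (Theorem 5.1) replaces the compactness of $\Phi$ and $\Psi$ by the total boundedness of one orbit space $Z$. For a natural class of targets this condition is also necessary, and

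$$P(Z,2\varepsilon)\le\log N(\mathcal F,\varepsilon)\le P(Z,2\varepsilon-3\delta)\cdot(\text{a logarithmic factor}),$$

where $P$ denotes packing numbers and $\delta>0$ can be arbitrarily small. The approximating operators are explicit, and the logarithmic factor is optimal.

Our second contribution (Theorem 5.5) is a two-sided estimate under exactly the hypotheses of [1], with no restriction on the groups or on the homomorphism between them.

Our third contribution (Theorem 6.1) concerns the benefit of symmetry. For finite-dimensional data, known gains are measured by the order or the dimension of the group [7, 8, 9]. This suggests that the rotations of a circle should save only a power of $1/\varepsilon$ in $\log N(\mathcal F,\varepsilon)$. For Lipschitz signals we prove that this is true of equivariance and false of invariance, where the saving is exponential. The proof rests on a rigidity theorem for nearly optimal packings of Lipschitz functions.

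The closest earlier estimates concern scalar functions. Kolmogorov and Tikhomirov [10] bounded the entropy of Lipschitz functions on a metric space by covering numbers at two different scales, which are $2\varepsilon$ and $\varepsilon/2$ in the form used for equivariant learning in [7]. Lanthaler [11] proved a lower bound for Lipschitz operators at the scale $6\varepsilon$. For infinite-dimensional data, such a loss of scale changes the leading term of $\log\log N$, and it would hide the effect in Theorem 6.1. Aiyer, Mansour, Moran, Shao and Waknine [12] recently obtained covering bounds at the optimal scale for general real-valued classes, in terms of the fat-shattering dimension and with a squared logarithm. The optimal scale is therefore not in itself a new phenomenon. Our direct construction reaches it with a single logarithm and with centres that are GENEOs. Other borrowed ideas are credited where they are used.

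Section 2 explains what we measure, and Sections 3 and 4 fix the background and the model. Section 5 states the general theorems, Section 6 treats the circle, and Section 7 discusses what remains open. Auxiliary propositions and proofs are collected in the appendices.

## 2. Epistemological setting

In [1], an agent is identified with the GENEO by which it transforms data. We add two assumptions.

1. Agents are observed with finite precision. One agent can replace another if their outputs never differ by more than a tolerance $\varepsilon$.
2. The complexity of a family of agents is the number of bits needed to specify any of its members within that tolerance.

This number is $\log_2N(\mathcal F,\varepsilon)$, up to rounding. The value of knowing a symmetry is the amount by which it lowers this number.

## 3. Mathematical background

All logarithms are in base 2, and $\|\cdot\|$ is the sup-norm. Let $(M,d)$ be a pseudo-metric space. A subset is *$r$-separated* if its distinct points are at distance greater than $r$. It is an *$r$-net* if every point of $M$ is at distance at most $r$ from one of its points.

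The *packing number* $P(M,r)$ is the supremum of the cardinalities of $r$-separated subsets. The *covering number* $N(M,r)$ is the least cardinality of an $r$-net. We have [10]

$$P(M,2r)\le N(M,r)\le P(M,r).\tag{1}$$

The space $M$ is totally bounded if and only if these numbers are finite for all $r>0$.

For a fixed $\ell>0$, we write $\mathrm{Lip}(M)$ for the set of 1-Lipschitz functions $M\to[0,\ell]$, with the sup-norm distance. We set $[t]_\ell:=\min\{\ell,\max\{0,t\}\}$ and $t_+:=\max\{0,t\}$. The oscillation of $f$ on $J$ is $\operatorname{osc}_Jf:=\sup_Jf-\inf_Jf$.

## 4. Mathematical model

We use the model of [1], without its standing assumptions of compactness and completeness.

### 4.1. Data representation

Let $\Phi$ and $\Psi$ be non-empty sets of bounded real functions on non-empty sets $X$ and $Y$, with the sup-norm distance. We assume that $\Psi$ is closed and bounded. After adding a constant, its elements take values in $[0,\ell]$. The set $Y$ carries the pseudo-metric

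$$D_Y(y,y'):=\sup_{\psi\in\Psi}|\psi(y)-\psi(y')|,$$

so that $\Psi\subseteq\mathrm{Lip}(Y,D_Y)$.

**Definition 4.1.** We call $\Psi$ *full* if $\Psi=\mathrm{Lip}(Y,D_Y)$.

If $\Psi=\mathrm{Lip}(Y,\rho)$ for any pseudo-metric $\rho$, then $D_Y\le\rho$, and hence $\Psi$ is full. This covers the set $[0,\ell]^Y$ of all grey-level images, as well as Lipschitz and Hölder signals with values in $[0,\ell]$.

### 4.2. Transformations on data

Let $G$ be a group of bijections of $X$ such that $\varphi\circ g\in\Phi$ for all $\varphi\in\Phi$ and $g\in G$. Then $(\Phi,G)$ is a *perception pair*. We write $\Phi/G$ for the set $\Phi$ with the *natural pseudo-distance*

$$d_G(\varphi,\varphi'):=\inf_{g\in G}\|\varphi-\varphi'\circ g\|.$$

We fix a second perception pair $(\Psi,H)$ and a homomorphism $T:G\to H$, which need not be continuous. The elements of $H$ are isometries of $D_Y$.

### 4.3. Group equivariant non-expansive operators

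A *GENEO* is a map $F:\Phi\to\Psi$ such that

$$F(\varphi\circ g)=F(\varphi)\circ T(g),\qquad\|F(\varphi)-F(\varphi')\|\le\|\varphi-\varphi'\|$$

for all $\varphi,\varphi'\in\Phi$ and $g\in G$. The set $\mathcal F$ of all GENEOs carries the metric $D_{\mathrm{GENEO}}(F,F'):=\sup_\varphi\|F(\varphi)-F'(\varphi)\|$.

As is customary, we regard an equivariant map as an invariant scalar function on a product.

**Definition 4.2.** The *observation space* $Z$ is the set $\Phi\times Y$ with the pseudo-metric

$$D_Z\big((\varphi,y),(\varphi',y')\big):=\inf_{g\in G}\Big(\|\varphi-\varphi'\circ g\|+D_Y\big(T(g)(y),y'\big)\Big).$$

This is the distance between orbits of the action $(\varphi,y)\mapsto(\varphi\circ g,T(g)^{-1}(y))$, which is isometric for the sum of the two distances.

**Proposition 4.3.** *Setting $f_F(\varphi,y):=F(\varphi)(y)$ defines an isometric embedding of $\mathcal F$ into $\mathrm{Lip}(Z)$. If $\Psi$ is full, this embedding is onto.*

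(Proved in Appendix B.)

When $\Psi$ is full, each $z\in Z$ and $c\in\mathbb R$ thus define a GENEO

$$\Theta_{z,c}(\varphi)(y):=\big[c-D_Z((\varphi,y),z)\big]_\ell .$$

We call it a *template operator*, since it scores the best match between the input and the transformed copies of one stored signal.

## 5. On the compactness and the entropy of the space of GENEOs

### 5.1. The observation space determines compactness and entropy

If $Z$ is totally bounded and $0<\delta\le2\varepsilon/5$, we set

$$p:=P(Z,2\varepsilon-3\delta),\qquad B(\varepsilon,\delta):=p\,\log\frac{e\,(1+\ell/\delta)\,N(Z,\delta)}{p}.$$

**Theorem 5.1.**

1. *If $Z$ is totally bounded, then $\mathcal F$ is compact and $P(\mathcal F,2\varepsilon)\le2^{B(\varepsilon,\delta)}$.*
2. *If $\Psi$ is full, then $\mathcal F$ is compact if and only if $Z$ is totally bounded. In that case, for $0<\varepsilon<\ell/2$,*
$$P(Z,2\varepsilon)\le\log N(\mathcal F,\varepsilon)\le B(\varepsilon,\delta).$$
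*The upper bound is given by an $\varepsilon$-net whose elements are maxima of at most $p$ template operators.*

(Proved in Appendix B.)

**Remark 5.2.** If $\Psi$ is totally bounded, so is $Y$. Indeed, evaluating a finite $\delta$-net of $\Psi$ maps $Y$ into a finite-dimensional cube, and the max-distance there approximates $D_Y$ within $2\delta$. Hence $Z$ is totally bounded whenever $\Phi/G$ and $\Psi$ are, and Theorem 5.1 contains the compactness theorem of [1]. The space $Z$ is also totally bounded if $\Phi$ is and $T(G)$ is transitive on $Y$, even when $\Psi$ is not compact.

**Corollary 5.3.** *Let $\Psi$ be full, and let $\log P(Z,\varepsilon)=O(\varepsilon^{-s})$ for some $s>0$. As $\varepsilon\to0$, the quantities $\varepsilon^s\log\log N(\mathcal F,\varepsilon)$ and $\varepsilon^s\log P(Z,2\varepsilon)$ have the same upper limit and the same lower limit.*

(Proved in Appendix B.)

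The next result shows that the upper bound can be attained up to an absolute constant while the logarithmic factor is arbitrarily large.

**Proposition 5.4.** *For every $k\ge1$ and every sufficiently large $m$, there are perception pairs with $\Psi$ full, $\ell=1$ and $k\le P(Z,1/2)\le2k$, such that*

$$\tfrac k3\log m\le\log N(\mathcal F,\tfrac25)\le B(\tfrac25,\tfrac1{10})\le2k\log(11em).$$

(Proved in Appendix B.)

### 5.2. A dichotomy for compact convex function spaces

We now return to the hypotheses of [1], and do not assume that $\Psi$ is full. Let $\lambda(r)$ be the largest cardinality of an $r$-separated subset of a closed ball of $\Psi$ of radius $5r$.

**Theorem 5.5.** *Let $\Phi$ and $\Psi$ be compact and convex. Then either $\mathcal F$ consists of exactly one operator, or there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$P(\Phi/G,C\varepsilon)\le\log N(\mathcal F,\varepsilon)\le P(\Phi/G,\varepsilon/4)\,\log\lambda(\varepsilon/4)+\log P(\Psi,\varepsilon/4).$$

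(Proved in Appendix B.)

The first case occurs, for instance, for rotation equivariant operators from constant signals to signals of mean zero on a circle. In the second case we obtain two consequences.

- If $\Psi$ has finite dimension $m$, comparing volumes gives $\lambda\le11^m$. The upper bound is then $O\big(P(\Phi/G,\varepsilon/4)+\log(1/\varepsilon)\big)$.
- If $\log P(\Phi/G,\varepsilon)\asymp\varepsilon^{-s}$ with $s>0$, and $\log P(\Psi,\varepsilon)$ grows at most polynomially in $1/\varepsilon$, then $\log\log N(\mathcal F,\varepsilon)\asymp\varepsilon^{-s}$.

## 6. Equivariance and invariance for signals on the circle

In this section $X=Y=\mathbb R/\mathbb Z$, and $\Phi=\Psi$ is the set of 1-Lipschitz functions with values in $[0,1]$. It is compact, convex and full, and $D_Y$ is the usual distance. Let $H$ be the group of all rotations, and let $G$ be a subgroup of $H$. The inclusion $T:G\to H$ gives equivariant operators in the usual sense, while the trivial homomorphism gives invariant operators.

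**Theorem 6.1.**

1. *If $T$ is the inclusion, or if $G$ is finite, then*
$$\log\log N(\mathcal F,\varepsilon)=\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big).$$
2. *There is an absolute constant $c>0$ such that, if $G$ is infinite and $T$ is trivial, then for all sufficiently small $\varepsilon$*
$$\frac1{2\varepsilon}-O\Big(\log\frac1\varepsilon\Big)\le\log\log N(\mathcal F,\varepsilon)\le\frac{1-c}{\varepsilon}.$$

(Proved in Appendix B.)

The second statement comes from the following result. It should be compared with the classical relation $\varepsilon\log P(\Phi,2\varepsilon)\to1$ [10].

**Theorem 6.2.** $\displaystyle\limsup_{\varepsilon\to0}\ \varepsilon\log P(\Phi/H,2\varepsilon)<1.$

(Proved in Appendix B.)

Covering numbers do not show this drop, since $\log N(\Phi/H,\varepsilon)\ge1/\varepsilon-O(\log(1/\varepsilon))$ by (8) and (9) below. It therefore matters that Theorem 5.1 involves packing numbers at the exact scale.

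The proof has two stages. We first show that most members of any nearly optimal packing of $\Phi$ are close, on most of the circle, to zigzags with slopes $\pm1$ and steps of length $\varepsilon$. We then observe that two such zigzags that agree at every second vertex come within $\varepsilon$ of each other after a rotation by one step. This leaves only three distinguishable choices for every two steps, instead of four.

## 7. Discussion and conclusions

The compactness theorem of [1] ensures that a space of agents has finite approximations. The results above estimate their size. For full targets they also construct the approximations and determine when they exist. The example of the circle shows that, for infinite-dimensional data, the dimension of a group does not measure its benefit: the same group saves at most a polynomial factor in description length through equivariance, and an exponential factor through invariance.

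Two questions remain open. Our proof of Theorem 6.2 uses a limiting argument and gives no numerical value for $c$. We do not know whether $\varepsilon\log P(\Phi/H,2\varepsilon)$ converges, only that its limit points lie in $[1/2,1)$. Secondly, for targets that are not full, the bounds in Theorem 5.5 differ by a constant in the scale and by the terms depending on $\Psi$. It would be interesting to find an analogue of Corollary 5.3 for such targets.

## Appendix A. Additional propositions

The first proposition is a sparse form of McShane's representation of a Lipschitz function as a supremum of cones [13].

**Proposition A.1.** *Let $S$ be a finite $\delta$-net of a pseudo-metric space $(M,d)$, and let $r>0$. For every $f\in\mathrm{Lip}(M)$ there are $k\le P(M,r)$ points $z_i\in S$ and numbers $c_i\in\delta\mathbb Z\cap[0,\ell]$ such that*

$$f-r-3\delta\le\max_{i\le k}\big(c_i-d(\cdot,z_i)\big)\le f.$$

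*Proof.* Starting from $S$, repeatedly select a remaining point at which $f$ is largest, and delete all remaining points within distance $r$ of it. The selected points $z_1,\dots,z_k$ are $r$-separated. Put $c_i:=\delta\lfloor f(z_i)/\delta\rfloor$. The right inequality holds because $f$ is 1-Lipschitz.

Given $z\in M$, choose $s\in S$ with $d(z,s)\le\delta$, and let $z_i$ be the point whose selection deleted $s$. Then $d(z,z_i)\le r+\delta$ and $c_i\ge f(s)-\delta\ge f(z)-2\delta$. The left inequality follows. ∎

A convex set contains a homothetic copy of itself near each of its points. Homotheties need not descend to $\Phi/G$, but the following substitute holds.

**Proposition A.2.** *Let $\Phi$ be compact and convex. Then $G$ fixes a point of $\Phi$. Moreover, for every non-empty relatively open set $U\subseteq\Phi$ there are $\gamma>0$ and a map $\sigma:\Phi\to U$ such that*

$$d_G(\sigma(\varphi),\sigma(\varphi'))\ge\gamma\,d_G(\varphi,\varphi')\qquad\text{for all }\varphi,\varphi'\in\Phi .$$

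*Proof.* Let $W$ be the closed linear span of $\Phi$. The maps $\varphi\mapsto\varphi\circ g$ form a group of linear isometries of $W$ with relatively compact orbits. Its closure $K$ in the strong operator topology is therefore a compact group of linear isometries, acting continuously on $W$. It preserves $\Phi$, and $d_G(\varphi,\varphi')=\min_{k\in K}\|\varphi-k\varphi'\|$. Averaging any point of $\Phi$ against the Haar measure of $K$ gives a fixed point.

Choose $\varphi_*\in U$. If $\rho$ is a continuous real function on $K$, supported close enough to the identity and with $\int\rho^2=1$, then

$$\varphi_0:=\int_K\rho(k)^2\,k\varphi_*\,dk$$

lies in $U$. By the Peter–Weyl theorem, the real functions whose translates span a finite-dimensional space form a dense subalgebra of $C(K)$. Replace $\rho$ by a close normalised approximation from this algebra. Then $\varphi_0$ still lies in $U$, and its orbit spans a finite-dimensional invariant subspace $V$.

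By averaging over $K$, choose an invariant inner product on $V$, with norm $|\cdot|$, and a bounded projection $\pi:W\to V$ commuting with $K$. The norm defined by $\|w\|_*^2:=|\pi w|^2+\|w-\pi w\|^2$ satisfies $\kappa^{-1}\|w\|\le\|w\|_*\le\kappa\|w\|$ for some $\kappa$.

For each $\varphi\in\Phi$, choose $\hat\varphi\in K\varphi$ maximising $\langle\varphi_0,\pi\hat\varphi\rangle$, and set

$$\sigma(\varphi):=(1-t)\varphi_0+t\hat\varphi .$$

For a small fixed $t\in(0,1)$, the map $\sigma$ takes values in $U$. Given $k\in K$, write

$$\sigma(\varphi)-k\sigma(\varphi')=(1-t)b+tw,\qquad b:=\varphi_0-k\varphi_0\in V,\quad w:=\hat\varphi-k\hat\varphi'.$$

The choice of $\hat\varphi$ and $\hat\varphi'$ gives

$$\langle b,\pi w\rangle=\big(\langle\varphi_0,\pi\hat\varphi\rangle-\langle\varphi_0,\pi k^{-1}\hat\varphi\rangle\big)+\big(\langle\varphi_0,\pi\hat\varphi'\rangle-\langle\varphi_0,\pi k\hat\varphi'\rangle\big)\ge0 .$$

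Hence $\|(1-t)b+tw\|_*\ge t\|w\|_*$. Since $\|w\|\ge d_G(\varphi,\varphi')$, we can take $\gamma=t/\kappa^2$. ∎

A *zigzag* is a continuous function that has constant slope $1$ or $-1$ on each interval $[k,k+1]$, $k\in\mathbb Z$, of its domain. A *shifted zigzag* is a function $w(\cdot-\alpha)$, where $w$ is a zigzag on $\mathbb R$ and $\alpha\in\mathbb R$. The next proposition is the corridor construction of [10].

**Proposition A.3.** *Let $\omega:\mathbb R\to\mathbb R$ be 1-Lipschitz, with $\omega(k)\notin\mathbb Z$ for all $k\in\mathbb Z$. Let $\omega^*(k)$ be the point of $k+2\mathbb Z$ nearest to $\omega(k)$, and interpolate linearly. Then $\omega^*$ is a zigzag and $|\omega-\omega^*|<1$ everywhere.*

*Proof.* The inequality holds at the integers. Thus $\omega^*(k+1)-\omega^*(k)$ is an odd integer of modulus less than 3, and equals $\pm1$. It follows that $\omega-\omega^*$ is monotone on $[k,k+1]$, which extends the inequality to that interval. ∎

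Let $\Omega$ be the set of 1-Lipschitz functions $\mathbb R\to\mathbb R$, with the topology of locally uniform convergence. Its subset $\Omega_0:=\{\omega:\omega(0)=0\}$ is compact and metrisable. A Borel probability $\mathbb P$ on $\Omega_0$ is *stationary* if it is invariant under all the maps $\omega\mapsto\omega(\cdot+t)-\omega(t)$.

For such a $\mathbb P$, let $\mu$ be the image of $\mathbb P\otimes\frac12dy$ under $(\omega,y)\mapsto\omega+y$. This measure on $\Omega$ is invariant under all translations of graphs in the plane.

A *guide* of length $L\in\{1,2,\dots\}$ is a 1-Lipschitz function $h$ on an interval $J=[a,a+L]$ such that $h(a+L)-h(a)\in L+2\mathbb Z$. Its *tube* is

$$\operatorname{Tub}(h):=\{\omega\in\Omega:|\omega-h|<1\text{ on }J\}.$$

Integrating in $y$ gives

$$\mu(\operatorname{Tub}(h))=\tfrac12\,\mathbb E\big(2-\operatorname{osc}_J(\omega-h)\big)_+ .\tag{2}$$

**Proposition A.4 (rigidity).** *Let $\mathbb P$ be stationary. Suppose that $\mu(\operatorname{Tub}(h))\le2^{-L}$ for every $L$ and every guide $h$ of length $L$. Then $\mathbb P$-almost every $\omega$ is a shifted zigzag.*

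*Proof.* By Proposition A.3, the tubes of the $2^L$ zigzags on $[0,L]$ starting from $0$ cover almost all of $\{|\omega(0)|<1\}$, a set of measure 1. Hence

$$\mu(\operatorname{Tub}(h))=2^{-L}\quad\text{for every translate $h$ of a zigzag on }[0,L].\tag{3}$$

*Step 1: slopes are $\pm1$ and runs have length at least 1.* Apply the hypothesis and (2) to the guides $x$, $-x$ and $0$ on $[0,2]$. The first two give $\mathbb E|\omega(2)|\le1$, and the third gives $\mathbb E\operatorname{osc}_{[0,2]}\omega\ge3/2$. Therefore

$$\mathbb E\big(2\operatorname{osc}_{[0,2]}\omega-|\omega(2)|\big)\ge2.\tag{4}$$

On the other hand, suppose that the minimum and the maximum of $\omega$ on $[0,2]$ are attained at $s$ and $s'$ respectively, with $s\le s'$. Then

$$2\operatorname{osc}_{[0,2]}\omega-|\omega(2)|\le\big(\omega(0)-\omega(s)\big)+\big(\omega(s')-\omega(s)\big)+\big(\omega(s')-\omega(2)\big)\le2 .$$

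Equality forces the slopes $-1,1,-1$ on $[0,s]$, $[s,s']$ and $[s',2]$. The opposite order is symmetric. By (4), equality holds almost surely. By stationarity and continuity, it almost surely holds on all intervals of length 2 at once.

Thus $\omega$ is piecewise linear with slopes $\pm1$. The interior of any interval of length 2 contains at most two corners. If it contains two, they realise the minimum and the maximum on that interval.

Call a maximal interval of constant slope a *run*. Suppose that $[s,s+a]$ is a run with $a<1$. Then $s$ and $s+a$ are the only corners inside $[s-1,s+1]$, and the oscillation there is $a$. This is impossible, because $\omega$ is linear on $[s-1,s]$. So every run has length at least 1.

By (2), a given interval of length $L$ has constant slope with probability at most $2^{1-L}$. Hence, almost surely, every run is bounded.

*Step 2: the positions of the descending runs.* Use the plane coordinates $u=(x+y)/2$ and $v=(x-y)/2$. Almost every graph becomes a monotone staircase. Ascending runs become horizontal sides and descending runs become vertical sides, with the same lengths.

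The open unit square centred at a point is given by $|\Delta x|+|\Delta y|<1$. By the Lipschitz property, $\omega\in\operatorname{Tub}(h)$ if and only if the graph of $\omega$ meets every open unit square centred on the graph of $h$.

Let $\Xi$ be the set of $u$-coordinates of the vertical sides. Its points are at least 1 apart. By Fubini's theorem, $\mu$-almost no staircase passes through a given point or has a given number in $\Xi$.

Let $A_t$ be the set of staircases that cross the line $u=t$ inside a horizontal side, at a height $v\in(-1/2,1/2)$. If $\tau$ is the translation $v\mapsto v+1$, the sets $\tau^kA_t$, $k\in\mathbb Z$, partition $\Omega$ up to a null set. For an event $E$ depending only on $\Xi$, it follows that

$$\mu(A_t\cap E)=\sum_k\mu(A_t\cap\tau^kA_0\cap E)=\sum_k\mu(\tau^{-k}A_t\cap A_0\cap E)=\mu(A_0\cap E).$$

Consequently $\nu(E):=2\mu(A_0\cap E)$ is invariant under translations of $\Xi$.

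Up to a null set, $A_t$ is the tube of the segment from $(t-\frac12,0)$ to $(t+\frac12,0)$. By (3), $\nu$ is a probability and $\mu(A_0\cap A_1)=1/4$. Since vertical sides have length at least 1,

$$A_0\cap A_1=A_0\cap\{\Xi\cap[0,1]=\emptyset\}.$$

Thus $\Xi$ meets $[0,1]$ with $\nu$-probability $1/2$. It almost never meets both halves of this interval, so

$$\nu(\Xi\cap I\ne\emptyset)=\tfrac14\quad\text{for every interval $I$ of length }\tfrac12.\tag{5}$$

*Step 3: runs have integer length.* Fix an integer $j\ge1$. Let $E$ be the event that $\Xi$ misses both $I_1=[0,\frac12]$ and $I_2=[j+\frac12,j+1]$.

For almost every staircase in $A_0\cap E$ and each $0\le i\le j$, the crossing of the line $u=i+\frac12$ lies inside a horizontal side, at a height differing from an integer $m_i$ by less than $1/2$. We have $0=m_0\le m_1\le\dots\le m_j$. Let $h$ be the polygonal path through

$$(-\tfrac12,0),\ (1,m_0),\ (1,m_1),\ \dots,\ (j,m_{j-1}),\ (j,m_j),\ (j+\tfrac32,m_j).$$

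It is the graph of a guide of length $j+2+m_j$. The staircase lies in its tube, for the following reasons.

- The horizontal side over $I_1$ meets the squares centred at $(s,0)$ for $-\frac12\le s\le1$. The side over $I_2$ meets those centred at $(s,m_j)$ for $j\le s\le j+\frac32$.
- The side crossing $u=i+\frac12$ meets the squares centred at $(s,m_i)$ for $i\le s\le i+1$.
- For $1\le i\le j$, the part of the staircase with $|u-i|<\frac12$ is connected. It contains a height at distance less than $\frac12$ from $m_{i-1}$, and likewise for $m_i$. It therefore meets the squares centred at $(i,s)$ for $m_{i-1}\le s\le m_i$.

Summing the hypothesis over the increments $k_i=m_i-m_{i-1}\ge0$, we obtain

$$\nu(E)\le2\sum_{k_1,\dots,k_j\ge0}2^{-(j+2+k_1+\dots+k_j)}=\tfrac12 .$$

But (5) gives $\nu(E)=\frac12+\nu(\Xi\text{ meets both }I_1\text{ and }I_2)$. So the last event is $\nu$-null. It is then $\mu$-null, since it is $\tau$-invariant, and so are all its rational translates.

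If two points of $\Xi$ had a distance in $(j,j+1)$, some rational translation would place them in $I_1$ and $I_2$. Hence, almost surely, all ascending runs have integer length. The hypothesis is unchanged by $\omega\mapsto-\omega$, so the same holds for descending runs. ∎

## Appendix B. Proofs

### Proof of Proposition 4.3

For $F\in\mathcal F$ and $g\in G$, equivariance gives

$$
\begin{aligned}
|F(\varphi)(y)-F(\varphi')(y')|&\le|F(\varphi)(y)-F(\varphi'\circ g)(y)|+|F(\varphi')(T(g)(y))-F(\varphi')(y')|\\
&\le\|\varphi-\varphi'\circ g\|+D_Y(T(g)(y),y').
\end{aligned}
$$

Thus $f_F\in\mathrm{Lip}(Z)$. The map $F\mapsto f_F$ clearly preserves distances.

Conversely, let $\Psi$ be full and $f\in\mathrm{Lip}(Z)$. Taking the identity of $G$ in Definition 4.2 shows that $F(\varphi):=f(\varphi,\cdot)$ belongs to $\Psi$ and that $F$ is non-expansive. It is equivariant because $D_Z\big((\varphi\circ g,y),(\varphi,T(g)(y))\big)=0$. ∎

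### Proof of Theorem 5.1

Let $Z$ be totally bounded. Apply Proposition A.1 with $r=2\varepsilon-3\delta$ and a $\delta$-net $S$ of least size. Every $f\in\mathrm{Lip}(Z)$ is within $\varepsilon$ of a function

$$\max_{i\le k}\big[c_i+\varepsilon-D_Z(\cdot,z_i)\big]_\ell\in\mathrm{Lip}(Z),\qquad k\le p.$$

The pairs $(z_i,c_i)$ range over a set of cardinality $q$, where $N(Z,\delta)\le q\le(1+\ell/\delta)N(Z,\delta)$. Since $r\ge2\delta$, (1) gives $p\le q$. Therefore

$$N(\mathrm{Lip}(Z),\varepsilon)\le\sum_{k\le p}\binom qk\le\Big(\frac{eq}p\Big)^p\le2^{B(\varepsilon,\delta)} .$$

Proposition 4.3 and (1) give both upper bounds and the form of the net. In particular, $\mathcal F$ is totally bounded. It is complete, because $\Psi$ is closed and uniform limits preserve equivariance and non-expansiveness. Hence it is compact.

Now let $\Psi$ be full and $2\varepsilon<\ell$. Let $R$ be any finite $2\varepsilon$-separated subset of $Z$. Choose $t\in(2\varepsilon,\ell]$ not exceeding any distance between distinct points of $R$. For $A\subseteq R$, set

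$$f_A:=\max_{z\in A}\big(t-D_Z(\cdot,z)\big)_+,\qquad f_\emptyset:=0 .$$

Then $f_A\in\mathrm{Lip}(Z)$ equals $t$ on $A$ and $0$ on $R\setminus A$. Thus $N(\mathcal F,\varepsilon)\ge P(\mathcal F,2\varepsilon)\ge2^{|R|}$. This classical argument [10] proves the lower bound. It also shows that the compactness of $\mathcal F$ forces $Z$ to be totally bounded. ∎

### Proof of Corollary 5.3

Fix $\eta\in(0,2/5)$ and take $\delta=\eta\varepsilon$ in Theorem 5.1. We get

$$\log P(Z,2\varepsilon)\le\log\log N(\mathcal F,\varepsilon)\le\log P(Z,(2-3\eta)\varepsilon)+O(\log(1/\varepsilon)).$$

Multiply by $\varepsilon^s$, take upper or lower limits, and let $\eta\to0$. ∎

### Proof of Proposition 5.4

Erdős [14] proved that there are triangle-free graphs on $m$ vertices whose independent sets have size $O(\sqrt m\log m)$. For large $m$, this size is at most $m^{2/3}$.

Let $X$ be the disjoint union of $k$ copies of such a graph. Give two distinct points distance $1$ if they are adjacent or lie in different copies, and distance $1/2$ otherwise. This defines a metric $d$. Take $\Phi=\{d(x,\cdot):x\in X\}$, a one-point set $Y$, $\Psi=[0,1]$, and trivial groups.

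Then $Z$ is isometric to $X$. Since there are no triangles, $k\le P(Z,1/2)\le2k$. As $|Z|=km$, the bound on $B(\frac25,\frac1{10})$ follows.

For each of the $m^k$ choices of one vertex $x_i$ in each copy, consider the function $\max_i(1-d(x_i,\cdot))\in\mathrm{Lip}(Z)$. Two such functions are at distance $1$ if their chosen vertices are adjacent in some copy. A ball of radius $2/5$ therefore contains at most $m^{2k/3}$ of them, and $N(\mathcal F,\frac25)\ge m^{k/3}$. ∎

### Proof of Theorem 5.5

*Lower bound.* By Proposition A.2 applied to $(\Psi,H)$, the group $H$ fixes some $\psi_0\in\Psi$. The constant operator with value $\psi_0$ is a GENEO. Suppose that there is another GENEO $F_0$. Choose $a>0$ such that the open set $U:=\{\varphi:\|F_0(\varphi)-\psi_0\|>a\}$ is non-empty, and set

$$w(\varphi):=\frac{F_0(\varphi)-\psi_0}{\max\{a,\|F_0(\varphi)-\psi_0\|\}} .$$

The map $w$ is equivariant. It satisfies $\|w(\varphi)\|\le1$, with equality on $U$. It is $(2/a)$-Lipschitz, because the radial retraction onto a ball of a normed space is 2-Lipschitz.

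Let $f:\Phi\to[0,a/4]$ be $\frac12$-Lipschitz for $d_G$, and put

$$F_f(\varphi):=\psi_0+f(\varphi)\,w(\varphi).$$

This value lies on the segment from $\psi_0$ to $F_0(\varphi)$, hence in $\Psi$. The operator $F_f$ is equivariant, and its Lipschitz constant is at most $\frac12+\frac a4\cdot\frac2a=1$. So $F_f\in\mathcal F$.

Let $\varepsilon<a/8$. By Proposition A.2, the set $U$ contains a subset $R$ of $P(\Phi/G,4\varepsilon/\gamma)$ points that is $4\varepsilon$-separated for $d_G$. Choose $t\in(2\varepsilon,a/4]$ such that distinct points of $R$ are at $d_G$-distance at least $2t$. For $A\subseteq R$, let

$$f_A:=\max_{\varphi\in A}\big(t-\tfrac12d_G(\cdot,\varphi)\big)_+,\qquad f_\emptyset:=0.$$

The $2^{|R|}$ operators $F_{f_A}$ are at mutual distance at least $t>2\varepsilon$. By (1), the lower bound holds with $C=4/\gamma$.

*Upper bound.* We adapt the chaining argument of [10]. Put $r=\varepsilon/4$. Let $\varphi_1,\dots,\varphi_n$ be a maximal $r$-separated subset of $\Phi/G$. The closed $r$-balls around these points cover the connected space $\Phi/G$. We can therefore order the points so that each $i>1$ has an index $j(i)<i$ with $d_G(\varphi_i,\varphi_{j(i)})\le2r$. Moving each $\varphi_i$ in turn along its orbit, we can arrange that $\|\varphi_i-\varphi_{j(i)}\|\le3r$.

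Let $S$ be a maximal $r$-separated subset of $\Psi$. To each $F\in\mathcal F$, assign a sequence $(s_i)$ in $S$ with $\|F(\varphi_i)-s_i\|\le r$. Then $\|s_i-s_{j(i)}\|\le5r$, so at most $|S|\lambda(r)^{n-1}$ sequences occur.

Suppose that $F$ and $F'$ have the same sequence. The function $\varphi\mapsto\|F(\varphi)-F'(\varphi)\|$ is $G$-invariant and 2-Lipschitz, and it is at most $2r$ at each $\varphi_i$. It is thus at most $4r=\varepsilon$ everywhere. Choosing one operator for each sequence that occurs gives the required net. ∎

### Proof of Theorem 6.2

Suppose that the statement is false. Put $n=\lceil1/\varepsilon\rceil$ and rescale by $\varphi\mapsto n\varphi(\cdot/n)$. Along a sequence $n\to\infty$, we obtain finite sets $\mathcal P_n$ of $n$-periodic 1-Lipschitz functions $\mathbb R\to[0,n]$ such that $\log|\mathcal P_n|\ge n-o(n)$ and

$$\|\varphi-\varphi'(\cdot+s)\|>2\qquad\text{for all distinct }\varphi,\varphi'\in\mathcal P_n\text{ and all }s\in\mathbb R.\tag{6}$$

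Let $\mathbb P_n$ be the law of $\varphi(\cdot+\xi)-\varphi(\xi)$, where $\varphi\in\mathcal P_n$ and $\xi\in[0,n)$ are independent and uniform. It is stationary. Along a subsequence, $\mathbb P_n$ converges weakly to a stationary probability $\mathbb P$. Let $\mu_n$ and $\mu$ be the associated measures on $\Omega$. By (2), $\mu_n(\operatorname{Tub}(h))\to\mu(\operatorname{Tub}(h))$ for every guide $h$.

*Step 1: $\mathbb P$ satisfies the hypothesis of Proposition A.4.* The argument is a counting form of the Kuhn–Tucker condition in rate–distortion theory [15]. Let $h$ be a guide of length $L$. By translation invariance, we may assume that it is defined on $[0,L]$ and that $h(0)=0$. Fix $\theta>0$ and put $b=\lceil n/L\rceil$.

Form an alphabet from the $2^L$ zigzags on $[0,L]$ starting from $0$, each of weight $1$, and one extra letter $h$, of weight $\theta$. A *word* consists of an even integer in $[0,n+3]$ followed by $b$ letters. Its weight is the product of the weights of its letters. The total weight of all words is at most $(n+3)(2^L+\theta)^b$. Each word defines a continuous function on $[0,bL]$, obtained by starting at the given height and concatenating the letters. It thus has a tube.

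Take $\xi\in[0,n)$ and $y\in[0,2)$, and write $\tilde\varphi:=\varphi(\cdot+\xi)+y$. For almost every $(\xi,y)$, Proposition A.3 applies to all the functions $\tilde\varphi$. By (6) with $s=0$, the tube of a word contains at most one of them.

The function $\tilde\varphi$ lies in the tube of the word that describes $\tilde\varphi^*$. Call an index $i\in\{0,\dots,b-1\}$ *replaceable* if

$$\tilde\varphi(iL+\cdot)-\tilde\varphi^*(iL)\in\operatorname{Tub}(h).$$

In that case $\tilde\varphi^*(iL)+h(L)$ belongs to $(i+1)L+2\mathbb Z$ and differs from $\tilde\varphi((i+1)L)$ by less than 1. So it equals $\tilde\varphi^*((i+1)L)$. We can therefore substitute $h$ at any set of replaceable indices without affecting the other blocks, and $\tilde\varphi$ remains in the tube.

If $k(\varphi)$ is the number of replaceable indices, it follows that

$$\sum_{\varphi\in\mathcal P_n}(1+\theta)^{k(\varphi)}\le(n+3)(2^L+\theta)^b.\tag{7}$$

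Now let $\varphi$, $\xi$ and $y$ be independent and uniform. Given $\varphi$ and $\xi$, the difference $\tilde\varphi(iL)-\tilde\varphi^*(iL)$ is uniform in $(-1,1)$. Hence each index is replaceable with probability $\mu_n(\operatorname{Tub}(h))$. Averaging (7) and applying Jensen's inequality gives

$$\log|\mathcal P_n|+b\,\mu_n(\operatorname{Tub}(h))\log(1+\theta)\le\log(n+3)+b\log(2^L+\theta).$$

Divide by $b$ and let $n\to\infty$. We obtain

$$\mu(\operatorname{Tub}(h))\le\frac{\log(1+2^{-L}\theta)}{\log(1+\theta)} .$$

Letting $\theta\to0$ gives $\mu(\operatorname{Tub}(h))\le2^{-L}$. By Proposition A.4, $\mathbb P$ is concentrated on shifted zigzags.

*Step 2: a rotation by one step gives a contradiction.* Fix a large even integer $L$, and again put $b=\lceil n/L\rceil$. Call a compact interval *good* for $\varphi$ if, on that interval, $\varphi$ differs from some shifted zigzag by less than $1/10$. Call it *bad* otherwise.

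The set of $\omega\in\Omega_0$ for which $[0,L+1]$ is good is open and has $\mathbb P$-measure 1. Its $\mathbb P_n$-measure therefore tends to 1. By averaging over $\xi$ and applying Markov's inequality, we find a value of $\xi$ with the following property: for at least half of the functions in $\mathcal P_n$, only $o(n)$ of the windows

$$J_i:=\xi+[iL,(i+1)L+1],\qquad0\le i<b,$$

are bad. We give each of these functions a label.

First record the integers $\lfloor\varphi(\xi+iL)\rfloor$ and the set of bad windows. There are at most $(n+1)(2L+1)^b2^b$ possibilities. Then treat each window as follows, translating it to $[0,L+1]$ for notation.

*On a bad window*, record a nearest element to $\varphi-\lfloor\varphi(0)\rfloor$ in a fixed finite $\frac12$-net of the 1-Lipschitz functions on $[0,L+1]$ with initial value in $[0,1]$. The size $C_L$ of this net depends only on $L$. Two functions with the same records differ by at most 1 on the window. Hence $|\varphi(x)-\varphi'(x+1)|\le2$ for $x\in[0,L]$.

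*On a good window*, move an approximating shifted zigzag by at most $1/10$ horizontally and at most $1/10$ vertically. We obtain a shifted zigzag $w$ with $|\varphi-w|<3/10$ on the window, with corners in $\alpha+\mathbb Z$ for some $\alpha\in\{0,\frac15,\dots,\frac45\}$, and with $w(\alpha)\in\frac15\mathbb Z$. Record $\alpha$ and the values of $w$ at

$$\alpha-2,\ \alpha,\ \alpha+2,\ \dots,\ \alpha+L+2 .$$

The first value lies in $\frac15\mathbb Z$, within 4 of $\lfloor\varphi(0)\rfloor$. Each increment is $-2$, $0$ or $2$. There are thus at most $5\cdot41\cdot3^{L/2+2}\le2000\cdot3^{L/2}$ possibilities.

Suppose that $w$ and $w'$ give the same record. If $x\in(\alpha+\mathbb Z)\cap[\alpha-2,\alpha+L+1]$, then $w$ and $w'$ agree at $x$ or at $x+1$. Hence $w(x)-w'(x+1)=\pm1$. This difference is affine between consecutive such points, so its modulus is at most 1 on $[0,L]$. The corresponding functions therefore satisfy $|\varphi(x)-\varphi'(x+1)|\le1+\frac6{10}<2$ on $[0,L]$.

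The intervals $\xi+[iL,(i+1)L]$ cover a period. Two functions with the same label thus satisfy $\|\varphi-\varphi'(\cdot+1)\|\le2$, and they coincide by (6). Counting labels gives

$$\tfrac12|\mathcal P_n|\le(n+1)\big(4000\,(2L+1)\,3^{L/2}\big)^b\,C_L^{\,o(n)} .$$

Take logarithms, divide by $n$ and let $n\to\infty$. We get

$$1\le\frac{\log3}2+\frac{\log\big(4000(2L+1)\big)}L .$$

Since $\log3<2$, this is false for large $L$. ∎

### Proof of Theorem 6.1

We first check, following [10], that for every finite group $\Gamma$ of rotations, including the trivial one,

$$\log P(\Phi/\Gamma,2\varepsilon)=\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big).\tag{8}$$

For the upper bound, rescale a $2\varepsilon$-separated set by $n=\lceil1/\varepsilon\rceil$ and add a generic constant in $[0,2)$. Proposition A.3 maps it injectively into a set of at most $(n+3)2^n$ zigzags on $[0,n]$.

For the lower bound, let $n$ be the largest multiple of $2|\Gamma|$ smaller than $1/\varepsilon$. There are $\binom n{n/2}\ge2^n/(n+1)$ zigzags of period $n$ with $w(0)=n/2$, and they take values in $[0,n]$. After rescaling, $\Gamma$ acts by even integer shifts $s$, so each difference $w-w'(\cdot+s)$ takes even values at the integers. Zigzags in distinct orbits are therefore at natural pseudo-distance at least 2. Since $2/n>2\varepsilon$, this proves (8).

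Put $\delta=\varepsilon^2$, and divide $Y$ into $\lceil1/\delta\rceil$ arcs of length at most $\delta$. Since $D_Z$ is at most the sum of the distances in $\Phi$ and in $Y$,

$$P(Z,2\varepsilon-3\delta)\le\lceil1/\delta\rceil\,P(\Phi,2\varepsilon-4\delta).$$

The same argument with arcs of length at most $\delta/2$ gives $\log N(Z,\delta)=O(1/\delta)$. Theorem 5.1 and (8) now yield, for every $G$ and $T$,

$$\log\log N(\mathcal F,\varepsilon)\le\log P(\Phi,2\varepsilon-4\varepsilon^2)+O\Big(\log\frac1\varepsilon\Big)=\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big).$$

*Statement 1.* We always have $P(Z,2\varepsilon)\ge P(\Phi/G,2\varepsilon)$. For finite $G$, the lower bound thus follows from (8) and Theorem 5.1.

Let $T$ be the inclusion. Since $\|\varphi'\circ g-\varphi'\|\le D_Y(g(0),0)$ for every rotation $g$, we have $D_Z((\varphi,0),(\varphi',0))\ge\|\varphi-\varphi'\|$. Hence $P(Z,2\varepsilon)\ge P(\Phi,2\varepsilon)$, and we conclude in the same way.

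*Statement 2.* An infinite group of rotations is dense in $H$, so $d_G=d_H$. As $T$ is trivial, $D_Z=d_H+D_Y$. The upper estimate above then holds with $\Phi/H$ in place of $\Phi$:

$$\log\log N(\mathcal F,\varepsilon)\le\log P(\Phi/H,2\varepsilon-4\varepsilon^2)+O(\log(1/\varepsilon)).$$

By Theorem 6.2, the right-hand side is at most $(1-c)/\varepsilon$ for some absolute $c>0$ and all small $\varepsilon$.

Finally, rotating an $r$-net of $\Phi/H$ by all multiples of $1/\lceil1/\delta\rceil$ gives an $(r+\delta)$-net of $\Phi$. By (1),

$$\lceil1/\delta\rceil\,N(\Phi/H,r)\ge P(\Phi,2r+2\delta).\tag{9}$$

Take $r=2\varepsilon$. Since $\log N(\mathcal F,\varepsilon)\ge P(Z,2\varepsilon)\ge N(\Phi/H,2\varepsilon)$, the lower bound follows from (8) and (9). ∎

## References

[1] M. G. Bergomi, P. Frosini, D. Giorgi, N. Quercioli, Towards a topological-geometrical theory of group equivariant non-expansive operators for data analysis and machine learning, Nature Machine Intelligence 1 (2019) 423–433. arXiv:1812.11832.

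[2] P. Frosini, G. Jabłoński, Combining persistent homology and invariance groups for shape comparison, Discrete Comput. Geom. 55 (2016) 373–409.

[3] P. Cascarano, P. Frosini, N. Quercioli, A. Saki, On the geometric and Riemannian structure of the spaces of group equivariant non-expansive operators, arXiv:2103.02543.

[4] F. Ahmad, Compactification of perception pairs and spaces of group equivariant non-expansive operators, arXiv:2210.04043.

[5] F. Conti, P. Frosini, N. Quercioli, An algebraic representation theorem for linear GENEOs in machine learning, arXiv:2601.03910.

[6] P. Frosini, U. Fugacci, N. Quercioli, F. Tombari, Persistent homology and equivariance in data analysis: a topological introduction, arXiv:2606.21084.

[7] M. Petrache, S. Trivedi, Approximation-generalization trade-offs under (approximate) group equivariance, NeurIPS 2023. arXiv:2305.17592.

[8] B. Tahmasebi, S. Jegelka, The exact sample complexity gain from invariances for kernel regression, NeurIPS 2023.

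[9] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym, Quantitative approximation rates for group equivariant learning, arXiv:2602.20370.

[10] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (2) (1959) 3–86; Amer. Math. Soc. Transl. (2) 17 (1961) 277–364.

[11] S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv:2406.18794.

[12] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684.

[13] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[14] P. Erdős, Graph theory and probability II, Canad. J. Math. 13 (1961) 346–352.

[15] T. Berger, Rate Distortion Theory: A Mathematical Basis for Data Compression, Prentice-Hall, 1971.
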